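# Scalarization in Linear Multi-Task Learning: Smooth Objectives and Tight Approximation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalarization trains a multi-task model by merging its losses into one objective. For linear networks with $k$ tasks and shared width $q\in\{1,k-1\}$, Hu et al. (2023) found a sign condition that is sufficient for weighted sums to reach every Pareto optimum, and necessary under two topological assumptions. Their theorem leaves open whether a nonlinear objective would succeed where weighted sums fail, and how much is lost when they fail. We strengthen it in both respects. First, without the topological assumptions, violating the sign condition produces a Pareto optimum that is missed by *every* differentiable scalarization with nonzero gradient. This obstruction extends to intermediate widths. Second, for *all* $1\le q<k$, the worst-case factor within which weighted sums approximate the Pareto front is $\Theta(k^{2/q})$. The factor is measured in the variance explained on each task, and the constants are universal. It improves to $1+O(\sqrt{\log k/q})$ for $q\ge36\ln k$. A width of order $\log k$ therefore marks the transition to approximate exploration with no condition on how the tasks are correlated.

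## 1 Introduction

In multi-task learning (MTL), several tasks share one representation (Caruana, 1997). If the representation is too small to fit them all, the learner must choose a point on the Pareto front. The usual method is *linear scalarization*, which minimizes a weighted sum of the losses. Specialized optimizers (Sener and Koltun, 2018) and smooth nonlinear objectives (Lin et al., 2024) have been proposed as replacements, but tuned weighted sums remain competitive in experiments (Kurin et al., 2022; Xin et al., 2022).

Hu et al. (2023) examined this tension in linear MTL. At widths $1$ and $k-1$, they tied full exploration of the front to two restrictive sign conditions, C1 and C2. They left other widths open and called for a theory of why scalarization nevertheless works well. Since their theorem concerns exact exploration by linear objectives, we ask:

> *Can a smooth nonlinear scalarization explore the Pareto front when weighted sums cannot? If exact exploration fails, how close can weighted sums come to each Pareto optimum?*

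Our contributions are the following.

1. We prove that C1 (resp. C2) is necessary even if each Pareto optimum may be assigned its own differentiable scalarization, with no assumption on the topology of the front. We also give an obstruction at intermediate widths (Section 3.1).
2. At every width, we show that each Pareto optimum is approximated on all tasks within a factor $20k^{2/q}$ by an optimum of a positively weighted sum. The factor can be taken to tend to one as $q/\log k\to\infty$ (Section 3.2).
3. We prove a lower bound of order $k^{2/q}$, uniformly in $k$ and $q$ (Section 3.2).
4. We deduce a logarithmic threshold for the width, and locate the exponent below which weighted power means improve on the order $k^{2/q}$ (Section 4).

## 2 Preliminaries

**Problem setup.** We use the model of Hu et al. (2023). The tasks share inputs $X\in\mathbb R^{n\times d}$ and have labels $y_1,\dots,y_k\in\mathbb R^n$. A shared layer $W\in\mathbb R^{d\times q}$ and heads $a_i\in\mathbb R^q$ give losses $L_i=\|XWa_i-y_i\|^2$. Let $\hat y_i$ be the projection of $y_i$ onto the column space of $X$. As in that paper, the $\hat y_i$ are linearly independent and $1\le q<k$.

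With optimal heads and $U=\operatorname{range}(XW)$,
$$L_i=\|y_i\|^2-g_i(U),\qquad g_i(U):=\|P_U\hat y_i\|^2 .$$
We call $g_i$ the *gain* of task $i$. Let $\mathcal H=\operatorname{span}\{\hat y_i\}$, and let $\mathrm{Gr}$ be the manifold of its $q$-dimensional subspaces. The feasible region is $\mathcal F_q=g(\mathrm{Gr})$.

Any subspace $U'\subset\mathbb R^n$ of dimension at most $q$ has $g(U')\le g(U)$ for every $U\in\mathrm{Gr}$ containing $P_{\mathcal H}U'$. Indeed, $\langle s,\hat y_i\rangle=\langle P_{\mathcal H}s,\hat y_i\rangle\le\|P_U\hat y_i\|$ for unit $s\in U'$. We may therefore use such subspaces for comparison.

**Notation.** $P_U$ is the orthogonal projection onto $U$. Inequalities, absolute values, squares and division ($\oslash$) of vectors are entrywise. For $A\succ0$, we write $\|x\|_A^2=x^\top Ax$.

**Pareto optimality and scalarization.** A point $v\in\mathcal F_q$ is a *Pareto optimum* (PO) if no other $u\in\mathcal F_q$ has $u\ge v$. By compactness, every feasible point lies below a PO. For a probability vector $\lambda$, a subspace is *$\lambda$-optimal* if it maximizes $\lambda^\top g$. Equivalently, it is spanned by $q$ leading eigenvectors of
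$$M_\lambda=\sum_i\lambda_i\hat y_i\hat y_i^\top$$
on $\mathcal H$. Linear scalarization *fully explores* the front if every PO is the gain vector of a $\lambda$-optimal subspace for some $\lambda$.

**The theorem of Hu et al. (2023).** Let $\hat Y=[\hat y_1,\dots,\hat y_k]$, $G=\hat Y^\top\hat Y$ and $Q=G^{-1}$. Condition **C1** says that $DGD$ is entrywise non-negative for some diagonal sign matrix $D$. Condition **C2** says the same of $Q$.

For $q=1$ (resp. $q=k-1$), their Theorem 3.10 states that C1 (resp. C2) implies full exploration. Their Theorem 3.8 gives the converse, provided that the front is path-connected and a certain intersection point lies in its relative interior.

## 3 Exact and approximate exploration of the Pareto front

### 3.1 Necessary and sufficient conditions for smooth scalarizations

We allow the objective to depend on the target, and we ask only for local optimality.

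**Definition 3.1.** A PO $v$ is *smoothly reachable* if it is a local maximizer on $\mathcal F_q$ of some function $\Phi$ that is differentiable at $v$ with $\nabla\Phi(v)\ne0$.

The losses are affine in the gains. The definition thus covers weighted sums, weighted $\ell_p$ norms with finite $p$, sums of logarithms, and the smooth Tchebycheff objective of Lin et al. (2024) with any positive smoothing parameter.

**Theorem 3.2.** For $q=1$ (resp. $q=k-1$), the following are equivalent:

- (a) C1 (resp. C2) holds;
- (b) linear scalarization fully explores the Pareto front;
- (c) every PO is smoothly reachable.

**Proof sketch of Theorem 3.2.** The new implication is (c)$\Rightarrow$(a). If the sign condition fails, the tasks split into two groups whose coupling has rank one and cancels at a suitable model. Flipping the signs on one group then gives a second model with the same losses. We show that their common loss vector is Pareto optimal and that their normal directions differ. This is an explicit instance of the *gradient disagreement* identified by Hu et al. The full proof is in Appendices A.1–A.3.

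For other widths, choose $S\subset[k]$ with $|S|=q-1$ and regress the remaining predictors on those in $S$:
$$\hat y_i=\sum_{j\in S}\alpha_{ij}\hat y_j+z_i,\qquad z_i\perp\operatorname{span}\{\hat y_j\}_{j\in S},\qquad i\notin S. \tag{1}$$

**Theorem 3.3.** Suppose that, for some such $S$, the vectors $z_i$ violate C1 and no column of $(\alpha_{ij})$ is zero. Then some PO at width $q$ is not smoothly reachable.

A single triple with $\langle z_a,z_b\rangle\langle z_b,z_c\rangle\langle z_c,z_a\rangle<0$ suffices to violate C1. The proof is in Appendix A.4.

### 3.2 Tight approximation bounds at every width

We next measure the size of the failure.

**Definition 3.4.** The *exploration ratio* $\rho(\hat Y,q)$ is the least $\rho\ge1$ such that every PO $v$ satisfies $g(U)\ge v/\rho$ for some $\lambda$ and some $\lambda$-optimal $U$. Its supremum over instances with $k$ tasks is $\rho(k,q)$.

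The optimal gain vectors form a compact set, and $\rho(\hat Y,q)=1$ is equivalent to full exploration. The next theorem requires neither C1 nor C2.

**Theorem 3.5 (Upper bound).** Let $1\le q<k$. For every PO $v$ there are strictly positive weights $\lambda$ and a $\lambda$-optimal $U$ with
$$g(U)\ge\frac{v}{20\,k^{2/q}} .$$
If $q\ge36\ln k$, there is also such a pair with
$$g(U)\ge\Big(1-5\sqrt{\ln k/q}\Big)v .$$

**Proof sketch of Theorem 3.5.** A solution of the usual convex relaxation may contain $q-1$ directions that every optimal subspace must retain, leaving only one dimension for rounding. We therefore solve a relaxation with a *smaller* trace budget $\theta q$. At most $\theta q$ directions are then fixed. The remaining dimensions can be sampled within one eigenspace of $M_\lambda$, so the rounded subspace is exactly $\lambda$-optimal. The full proof is in Appendices B.1–B.3.

**Theorem 3.6 (Lower bound).** Let $N\ge1$ be an integer and $k\ge(51^3N)^q$. There is an instance with $\|\hat y_i\|^2\le3$ in which some PO has all gains at least $1/576$, whereas
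$$\min_i g_i(U)\le\frac1{16N^2}$$
for every probability vector $\lambda$ and every $\lambda$-optimal $U$. Consequently, with the universal constant $c_0=1/(144\cdot51^6)$,
$$c_0\,k^{2/q}\le\rho(k,q)\le20\,k^{2/q}\qquad\text{for all }1\le q<k .$$

**Proof sketch of Theorem 3.6.** Each task has a weak component in $\mathbb R^q$ and a strong component in $\mathbb R^{q+1}$. This extends the geometry of the three-task example in Figure 1 of Hu et al. The weak space serves every task, but no weighted sum prefers a subspace close to it. We place the tasks on the $q$-dimensional faces of a cubical grid, so that any subspace far from the weak space is almost orthogonal to some task. The full proof is in Appendix B.4.

The upper bound uses only positive weights, while the lower bound allows zero weights and arbitrary tie-breaking. The order of $\rho(k,q)$ is therefore the same whether or not zero weights are admitted.

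## 4 Discussion

### 4.1 Implications of the bounds

**A logarithmic threshold.** Let $0<\varepsilon<1$ and $q\ge36\varepsilon^{-2}\ln k$. By Theorem 3.5, a scalarization optimum matches any given PO up to an additional loss of $\varepsilon\|\hat y_i\|^2$ on each task $i$.

In contrast, suppose $q\le(\ln k)/14$. Theorem 3.6 with $N=9$ gives a PO against which every scalarization optimum loses more than $3\cdot10^{-4}\|\hat y_i\|^2$ on some task. For any fixed, sufficiently small accuracy, the width needed in the worst case is thus $\Theta(\log k)$.

**Exact failure and empirical success.** Theorems 3.3 and 3.5 can apply to the same instance. A moderately wide network may have POs that no smooth objective selects, although weighted sums come close to all of them. Within the linear model, this reconciles the negative result of Hu et al. with observations such as those of Xin et al. (2022).

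**The role of ties.** Like full exploration, Theorem 3.5 asserts the existence of a good optimum. One cannot require it to be unique. For orthonormal predictors, every unique optimum is a coordinate subspace and gives zero gain to $k-q$ tasks.

### 4.2 Power means as a remedy

The weighted power means $\Phi_{p,\lambda}(u)=(\sum_i\lambda_iu_i^p)^{1/p}$ include the weighted sum at $p=1$ and, as a limit, the Nash product at $p=0$. Define $\rho_p(k,q)$ as in Definition 3.4, using maximizers of $\Phi_{p,\lambda}$.

**Proposition 4.1.** If $p>-q/2$, then $\rho_p(k,q)\ge c_{p,q}k^{2/q}$ for a constant $c_{p,q}>0$. If $p<0$, then $\rho_p(k,q)\le k^{1/|p|}$.

For fixed $q$, exponents above $-q/2$ give no improvement in order over weighted sums, and exponents below $-q/2$ do. The proof is in Appendix C.

## 5 Limitations and future directions

**Limitations.** We retain the linear model with shared inputs. At intermediate widths, Theorem 3.3 gives only a sufficient condition for smooth scalarizations to fail. The constant $c_0$ is very small, and we have not shown that the rate $\sqrt{\log k/q}$ is optimal.

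**Future directions.** It would be interesting to know whether (b) and (c) of Theorem 3.2 are equivalent at every width. Another question is the optimal multiplicative guarantee for the excess losses $\|\hat y_i\|^2-g_i$.

## 6 Related work

**Exact exploration.** The closest work is Hu et al. (2023). We take from it the model, the sign conditions, their sufficiency, and the idea of gradient disagreement. Jiang et al. (2026) study how to traverse a front by weighted sums under hidden convexity, which guarantees full exploration.

**Approximation by weighted sums.** For general minimization problems with $k$ objectives, weighted sums give a $k$-approximation. For general maximization problems they give no finite guarantee (Bazgan et al., 2022; Helfrich et al., 2023). Our upper bound therefore depends on the structure of linear MTL.

**Rounding semidefinite programs.** Gaussian rounding with a loss of order $k^2$ at rank one is due to Luo et al. (2007). So et al. (2008) obtain the exponent $2/q$ at small rank $q$. We borrow their strategy of combining a small-ball estimate with a union bound. Their output is a low-rank matrix, whereas ours must be an orthogonal projection that exactly optimizes a weighted sum. Tantipongpipat et al. (2019) and Zalcberg and Wiesel (2020) study relaxations over projections for fair PCA, without this last requirement. Our estimate for large widths uses the escape theorem of Gordon (1988).

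## 7 Conclusion

The sign conditions of Hu et al. govern exact exploration by all smooth scalarizations at the two extreme widths. Approximate exploration needs no sign condition. At every width, weighted sums achieve the factor $\Theta(k^{2/q})$ in the worst case, and they become nearly exact once the width is large compared with $\log k$.

## A Omitted details from Section 3.1

Suppose $v$ is smoothly reachable and $w=\nabla\Phi(v)$. Every $U$ with $g(U)=v$ locally maximizes $\Phi\circ g$, so $w^\top g$ is stationary at *every* such $U$.

As $s$ ranges over the unit sphere of $\mathcal H$, the vector $x=\hat Y^\top s$ ranges over the ellipsoid $x^\top Qx=1$. The line spanned by $s$ has gains $x_i^2$. Its orthogonal complement has gains $\|\hat y_i\|^2-x_i^2$. In both cases, if $x$ has no zero entry, stationarity forces $w$ to be proportional to
$$\mathsf n(x):=(Qx)\oslash x .$$
Note that $\mathsf n(x)^\top x^2=1$. So if two such points have the same absolute values and different $\mathsf n$, their normals are not proportional, and their common gain vector is not smoothly reachable.

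### A.1 A lemma on sign patterns

Fix $A\succ0$. Call $m\in\mathbb R^I$ *stable* if it has no zero entry and
$$m^\top A_{II}m>\tilde m^\top A_{II}\tilde m\qquad\text{whenever }|\tilde m|=|m|,\ \tilde m\ne\pm m .$$
Stability is an open condition.

**Lemma A.1.** Suppose that no sign matrix $D$ makes $DAD$ entrywise non-negative. Then there are a partition $[k]=I\sqcup J$, a stable $m\in\mathbb R^I$, and nonzero vectors $a,b$ with
$$A_{JI}=ab^\top,\qquad b^\top m=0 .$$

*Proof.* Call $(I,m,j)$ *cancelling* if $m$ is stable, $j\notin I$, $A_{jI}\ne0$ and $A_{jI}m=0$. We first show that such a triple exists.

By the balance theorem (Harary, 1953), the hypothesis means that the graph of nonzero off-diagonal entries has a cycle whose entries have negative product. A shortest such cycle has no chord. Remove one vertex $j$ and let $I$ be the remaining path. Choose the signs of $m$ so that $A_{il}m_im_l>0$ along the path. Then $m$ is stable for all magnitudes. The two ends of the path contribute to $A_{jI}m$ with opposite signs, so suitable magnitudes make it zero.

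Now take a cancelling triple with $|I|$ maximal. Suppose that some row $A_{lI}$, $l\notin I$, is not a multiple of $A_{jI}$. Perturb $m$ within the hyperplane $A_{jI}m=0$ so that $A_{lI}m\ne0$. Append the entry $m_l=\zeta\operatorname{sign}(A_{lI}m)$, where $\zeta>0$ is small. Then correct the old entries by $O(\zeta)$ to restore cancellation at $j$.

A sign change that is not constant on $I$ lowers the quadratic form by a positive constant minus $O(\zeta)$. Flipping $l$ relative to $I$ lowers it by $4\zeta|A_{lI}m|>0$. The extended vector is therefore stable, which contradicts maximality.

Hence every row of $A_{JI}$, where $J=[k]\setminus I$, is a multiple of $b^\top:=A_{jI}$. ∎

For the next two subsections, fix positive magnitudes $|\nu|\in\mathbb R^J$ such that $a^\top\nu\ne0$ for every choice of signs. It suffices to let one coordinate with $a_j\neq0$ dominate.

### A.2 The construction at width one

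**Lemma A.2.** Suppose C1 fails. There are infinitely many $x$ with $x^\top Qx=1$, with no zero entries and with pairwise non-proportional $|x|$, for which the set $\Sigma(x)=\{y:y^\top Qy=1,\ |y|\ge|x|\}$ has two properties:

- (i) every $y\in\Sigma(x)$ has $|y|=|x|$ and $\mathsf n(y)>0$;
- (ii) $\mathsf n$ is not constant on $\Sigma(x)$.

*Proof.* Apply Lemma A.1 to $G$. Put $\beta=G_{II}^{-1}b\ne0$ and $\Gamma=G_{JJ}-G_{JI}G_{II}^{-1}G_{IJ}\succ0$. Block inversion gives
$$y^\top Qy=\|y_I\|_{G_{II}^{-1}}^2+\|y_J-a\beta^\top y_I\|_{\Gamma^{-1}}^2 . \tag{2}$$
Choose the signs of $\nu$ to maximize $\|\nu\|_\Gamma$. Set $r_1=\|m\|_{G_{II}}$, $r_2=\|\nu\|_\Gamma$ and
$$x^\pm=(G_{II}m,\ \pm\varepsilon\Gamma\nu),\qquad x=x^+ .$$
Since $\mathsf n$ is invariant under scaling, we postpone normalization.

Flipping one entry of $m$ cannot increase its quadratic form, so $m_i(G_{II}m)_i\ge G_{ii}m_i^2>0$. Likewise $\nu_i(\Gamma\nu)_i>0$. Thus $x$ has the signs of $(m,\nu)$. Also $\beta^\top x_I=b^\top m=0$, so both $x^\pm$ have quadratic form $r_1^2+\varepsilon^2r_2^2$.

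Let $y$ have this same quadratic form, with $|y|\ge|x|$.

**Step 1: the signs on $I$.** Give $\tilde m$ the magnitudes of $m$ and the signs of $y_I$. By Cauchy–Schwarz and (2),
$$r_1^2\le\tilde m^\top y_I\le\|\tilde m\|_{G_{II}}\sqrt{r_1^2+\varepsilon^2r_2^2}.$$
For small $\varepsilon$, stability forces $\tilde m=\pm m$. Replacing $y$ by $-y$ if needed, assume $\tilde m=m$. Then $\Delta=y_I-x_I$ satisfies $m_i\Delta_i\ge0$ for all $i$. With $c_1=\min_i|m_i|$,
$$\|y_I\|^2_{G_{II}^{-1}}\ge r_1^2+2m^\top\Delta\ge r_1^2+2c_1\|\Delta\|.$$

**Step 2: the magnitudes.** Give $\tilde\nu$ the magnitudes of $\nu$ and the signs of $y_J$. Then
$$\varepsilon r_2^2\le\tilde\nu^\top y_J\le\|\tilde\nu\|_\Gamma\|y_J\|_{\Gamma^{-1}}\le r_2\|y_J\|_{\Gamma^{-1}} . \tag{3}$$
Since $\beta^\top y_I=\beta^\top\Delta$, the second term of (2) is at least $\varepsilon^2r_2^2-2\varepsilon r_2c_2\|\Delta\|$, where $c_2=\|a\|_{\Gamma^{-1}}\|\beta\|$.

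If $\varepsilon r_2c_2<c_1$, adding the two estimates forces $\Delta=0$. Equality then holds throughout (3). Hence $|y|=|x|$ and $y_J=\varepsilon\Gamma\tilde\nu$.

**Step 3: the normals.** Differentiating (2) gives
$$Qy=\big(m-\varepsilon(a^\top\tilde\nu)\beta,\ \varepsilon\tilde\nu\big).$$
For small $\varepsilon$ this has the signs of $y$, which proves (i). The points $x^\pm$ agree on $I$, but $Qx^\pm$ differ there because $(a^\top\nu)\beta\neq0$. This proves (ii). Finally, distinct values of $\varepsilon$ give non-proportional $|x|$. ∎

### A.3 Proof of Theorem 3.2

The implication (a)$\Rightarrow$(b) is Theorem 3.10 of Hu et al., and (b)$\Rightarrow$(c) is immediate. Suppose (a) fails.

For $q=1$, Lemma A.2(i) shows that $x^2$ is a PO. By (ii), it is not smoothly reachable.

For $q=k-1$, apply Lemma A.1 to $Q$. Choose the signs of $\nu$ to maximize $\nu^\top Q_{JJ}\nu$, and set $x^\pm=(m,\pm\varepsilon\nu)$. For small $\varepsilon$, both points maximize $y^\top Qy$ among the vertices of the box $|y|\le|x^+|$. Indeed, stability forces a maximizing vertex to have $y_I=\pm m$, and then the cross term vanishes.

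A strictly convex function attains its maximum over a box only at vertices. So every point of the box on the same ellipsoid as $x^\pm$ has the same absolute values. After normalization, $x^\pm$ therefore represent a common PO. Their normals differ, because
$$(Qx^\pm)_I=Q_{II}m\pm\varepsilon(a^\top\nu)b .$$
This PO is not smoothly reachable. ∎

### A.4 Proof of Theorem 3.3

The case $q=1$ is already proved. Let $T=[k]\setminus S$ and $\ell_i=\|\hat y_i\|^2-g_i$. Let $\mathcal N\subset\mathrm{Gr}$ consist of the subspaces
$$\operatorname{span}\{\hat y_j\}_{j\in S}\oplus\mathbb Rs,\qquad s\in\operatorname{span}\{z_i\},\quad\|s\|=1 .$$
On $\mathcal N$ we have $\ell_i=\|z_i\|^2-\langle z_i,s\rangle^2$ for $i\in T$. This is the width-one problem for the $z_i$.

Apply Lemma A.2 to that problem, choosing $|x|$ not proportional to any $|\alpha_{\cdot j}|$. We obtain a PO $t^0$ of $\ell_T|_{\mathcal N}$, attained on a finite set $\Sigma\subset\mathcal N$. Because $x$ has no zero entry, $\ell_T$ maps a neighborhood in $\mathcal N$ of each $U_0\in\Sigma$ onto a smooth hypersurface. Its normal $\lambda(U_0)$ at $t^0$ is strictly positive, and we scale it to sum to one. These normals are not all equal.

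**Step 1: local coordinates.** Fix $U_0\in\Sigma$, with unit vector $s$, and write $x_i=\langle z_i,s\rangle$. Near $U_0$, choose a smooth orthonormal frame of $U^\perp\cap\mathcal H$. For $j\in S$, let $r_j(U)$ be the coordinates of the residual of $\hat y_j$ in this frame.

Consider the curve obtained by replacing the spanning vector $\hat y_j$ of $U_0$ with $\hat y_j+\zeta e$, where $e\in U_0^\perp\cap\mathcal H$. It changes the residual of $\hat y_j$ at rate $-e$ and keeps the other $r_l$ zero. Thus $(r_j)_{j\in S}$ is a submersion with zero set $\mathcal N$. Complete it to coordinates $(\omega,(r_j))$, in which $\ell_j=\|r_j\|^2$.

We claim that $\lambda(U_0)^\top\ell_T$ is not stationary at $U_0$ in the variables $(\omega,r_j)$. By (1), its derivative along the curve above is
$$-2\Big\langle\sum_{i\in T}\lambda_i(U_0)\,\alpha_{ij}z_i,\ e\Big\rangle .$$
If this vanishes for every $e$, the sum is a multiple of $s$. By the formula for $\mathsf n$, the vector $s$ is proportional to $\sum_i\lambda_i(U_0)x_iz_i$. Independence of the $z_i$ would then make $\alpha_{\cdot j}$ a multiple of $x$, which we have excluded.

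**Step 2: two competing solutions.** Consider the problem
$$\mathsf P(t,\eta):\qquad\min_{U\in\mathrm{Gr}}\ \max_{i\in T}\big(\ell_i(U)-t_i\big)\quad\text{subject to }\ell_j(U)\le\eta^2\ \ (j\in S).$$
For fixed $\eta$, compactness shows that limits of solutions are solutions. The same holds as $\eta\to0$, since every feasible set contains $\mathcal N$. The solution set of $\mathsf P(t^0,0)$ is $\Sigma$.

Choose $\delta$ such that $\lambda(U_0)^\top\delta$ is not constant on $\Sigma$. Let $\Sigma^+$ be its set of maximizers, and let $\Sigma^-=\Sigma\setminus\Sigma^+$. Fix small disjoint closed neighborhoods $B^\pm$ of these two sets.

Take $t=t^0+h\delta$ and $\eta=0$. Since the normals are positive, the best point on the hypersurface of $U_0$ is its intersection with the line $t+\tau\mathbf 1$. The value there is
$$\tau=-h\,\lambda(U_0)^\top\delta+O(h^2).$$
So for small $h>0$, all solutions at $t^0\pm h\delta$ lie in the interior of $B^\pm$. This remains true for a sufficiently small $\eta_h\in(0,h)$.

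For $t$ on the segment between these two targets, all solutions of $\mathsf P(t,\eta_h)$ lie in $B^+\cup B^-$. The targets having a solution in $B^+$ and those having one in $B^-$ form two nonempty closed sets covering the segment. They must meet at some $t_h$.

We obtain solutions $U_h^\pm\in B^\pm$ of the same problem $\mathsf P(t_h,\eta_h)$. Along a sequence $h\to0$, they converge to points $U^\pm\in\Sigma^\pm$.

**Step 3: all constraints are tight.** We claim that, for small $h$, every solution of $\mathsf P(t_h,\eta_h)$ attains the maximum at all $i\in T$ and has $\ell_j=\eta_h^2$ for all $j\in S$. Otherwise, some sequence of solutions converges to a point $U_0\in\Sigma$ while one fixed index is slack.

If $i\in T$ is slack, optimality in $\omega$ gives a vanishing convex combination of the $\nabla_\omega\ell_l$, $l\in T\setminus\{i\}$. In the limit this contradicts $\lambda_i(U_0)>0$.

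If $j\in S$ is slack, optimality in $(\omega,r_j)$ gives a vanishing convex combination of the $\nabla_{(\omega,r_j)}\ell_l$, $l\in T$. The $\omega$ component forces its coefficients to tend to $\lambda(U_0)$. This contradicts Step 1.

All solutions thus have the same loss vector. It is Pareto optimal, because any dominating subspace would also be a solution.

**Step 4: there is no common normal.** Suppose these POs are smoothly reachable, with gradients $w^h\ne0$. Then $(w^h)^\top\ell$ is stationary at both $U_h^\pm$. We have $w^h_T\ne0$, since otherwise differentiating in each $r_j\ne0$ would give $w^h=0$.

Normalize $w_T^h$ and pass to a limit in $\nabla_\omega\big((w^h_T)^\top\ell_T\big)=0$. The limit is a nonzero vector proportional to both $\lambda(U^+)$ and $\lambda(U^-)$. These are distinct probability vectors, a contradiction. ∎

## B Omitted details from Section 3.2

### B.1 A relaxation with a reduced budget

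**Lemma B.1.** Let $v\in\mathcal F_q$ and $\theta,\gamma\in(0,1)$. There are weights $\lambda>0$ and an operator $A$ on $\mathcal H$ with
$$0\preceq A\preceq I,\qquad\operatorname{tr}A=\theta q,\qquad\hat y_i^\top A\hat y_i\ge\gamma\theta v_i\quad(i\in[k]).$$
Moreover, every subspace $V$ with $\dim V\le q$ and $\ker(I-A)\subset V\subset\operatorname{range}A$ is contained in a $\lambda$-optimal subspace.

*Proof.* Let $\mathcal K=\{A:0\preceq A\preceq I,\ \operatorname{tr}A=\theta q\}$. For $\beta>0$, minimize
$$\sum_i\exp\big(-\beta(\hat y_i^\top A\hat y_i-\theta v_i)\big)$$
over $\mathcal K$. If $v=g(U^*)$, the value at $\theta P_{U^*}$ is $k$. A minimizer therefore has $\hat y_i^\top A\hat y_i\ge\theta v_i-(\ln k)/\beta$. For large $\beta$ this gives the stated bound whenever $v_i>0$, and the bound is trivial when $v_i=0$.

Let $\lambda_i>0$ be proportional to the $i$-th summand at the minimizer. By first-order optimality, $A$ maximizes $\operatorname{tr}(M_\lambda A)$ over $\mathcal K$.

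Let $\mu$ be the $\lceil\theta q\rceil$-th largest eigenvalue of $M_\lambda$. Let $E_+,E_0,E_-$ be the spectral subspaces above, at and below $\mu$. On $\mathcal K$,
$$\operatorname{tr}\big((M_\lambda-\mu I)A\big)\le\operatorname{tr}\big((M_\lambda-\mu I)P_{E_+}\big),$$
with equality exactly when $A$ is the identity on $E_+$ and zero on $E_-$. Equality is attainable, since $\dim E_+<\theta q\le\dim(E_+\oplus E_0)$.

It follows that $E_+\subset V\subset E_+\oplus E_0$. Thus $V$ is spanned by leading eigenvectors, and it extends to a span of $q$ of them. ∎

### B.2 Two estimates for Gaussian subspaces

In both lemmas, $P$ is the projection onto the span of $r$ independent Gaussian vectors, and $y$ is fixed.

**Lemma B.2.** Let $0\preceq A\preceq I$, and draw the vectors from $N(0,A)$. Then
$$\Pr\Big[\|Py\|^2<\tfrac19\,y^\top Ay\Big]\le\Big(\frac{e\operatorname{tr}A}{4r}\Big)^{r/2}.$$

*Proof.* Assume $\sigma^2:=y^\top Ay>0$, and let $Z$ have the samples as columns. Put
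$$a=Z^\top y=\sigma\xi,\qquad b=Ay/\sigma^2,\qquad H=Z-ba^\top .$$
Then $\xi\sim N(0,I_r)$ is independent of $H$, and $\|b\|\le1/\sigma$. The columns of $H$ are independent, each with covariance at most $A$.

For $\eta>0$, let $C=H^\top H+\eta I$, $z=C^{-1}a$ and $m=a^\top C^{-1}a$. We have $\langle y,Zz\rangle=m$ and $\|Zz\|\le m/\sigma+\sqrt m$. Therefore
$$\|Py\|\ge\big(\sigma^{-1}+m^{-1/2}\big)^{-1},$$
which is at least $\sigma/3$ unless $\xi^\top C^{-1}\xi<1/4$.

The density of $\xi$ is at most $(2\pi)^{-r/2}$, and the unit ball of $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$. Given $H$, the exceptional event thus has probability at most $(e/(4r))^{r/2}\sqrt{\det C}$.

Hadamard's inequality and independence of the columns give $\mathbb E\det C\le(\operatorname{tr}A+\eta)^r$. Apply Jensen's inequality and let $\eta\to0$. ∎

We next recall Gordon's theorem (1988). Let $\mathcal T$ be a compact subset of the unit sphere, with Gaussian width $w(\mathcal T)=\mathbb E\max_{x\in\mathcal T}\langle h,x\rangle$ for $h\sim N(0,I)$. If $Z$ is a standard Gaussian matrix with $r$ columns, then
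$$\mathbb E\min_{x\in\mathcal T}\|Z^\top x\|\ge\mathbb E\|N(0,I_r)\|-w(\mathcal T)\ge\sqrt{r-1}-w(\mathcal T).$$
The minimum is a $1$-Lipschitz function of $Z$. If the right side is at least $D\ge0$, Gaussian concentration shows that the minimum vanishes with probability at most $e^{-D^2/2}$.

**Lemma B.3.** Let $0\preceq A\prec I$ and $0<t<1$. Draw the vectors from $N(0,B)$, where $B=A(I-A)^{-1}$. If $D:=\sqrt{r-1}-\sqrt{\operatorname{tr}A+1/t}\ge0$, then
$$\Pr\big[\|Py\|^2<(1-t)\,y^\top Ay\big]\le e^{-D^2/2}.$$

*Proof.* Assume $\sigma^2:=y^\top Ay>0$, and write the sample matrix as $B^{1/2}Z$. The vector $y-Py$ is orthogonal to its columns. So on the event in question, $Z^\top$ annihilates a point of the compact set
$$\mathcal C=\{B^{1/2}u:\ \|y-u\|^2\le(1-t)\sigma^2\}.$$

For such a vector $u$, put $u_0=(I-A)y$ and $z=(I+B)^{1/2}(u-u_0)$. Since $(I+B)^{-1}=I-A$, completing the square gives
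$$\|y-u\|^2+u^\top Bu=\sigma^2+\|z\|^2 .$$
Every $x=B^{1/2}u\in\mathcal C$ therefore satisfies
$$\|x\|^2\ge t\sigma^2+\|z\|^2>0,\qquad x=x_0+A^{1/2}z .$$
Here $x_0=B^{1/2}u_0$, and $\|x_0\|^2=y^\top A(I-A)y\le\sigma^2$. By Cauchy–Schwarz,
$$\frac{\langle h,x\rangle}{\|x\|}\le\Big(\frac{\langle h,x_0\rangle^2}{t\sigma^2}+\|A^{1/2}h\|^2\Big)^{1/2}.$$
Hence $\{x/\|x\|:x\in\mathcal C\}$ has Gaussian width at most $\sqrt{1/t+\operatorname{tr}A}$. Gordon's theorem completes the proof. ∎

### B.3 Proof of Theorem 3.5

Take $A$ and $\lambda$ from Lemma B.1, with $\theta$ and $\gamma$ chosen below. Write $A=\Pi+A_1$, where $\Pi$ projects onto $\ker(I-A)$ and has rank $j\le\theta q$. Then $0\preceq A_1\prec I$ and $\operatorname{tr}A_1=\theta q-j$.

Draw $r=q-j$ vectors as in Lemma B.2 or Lemma B.3, applied to $A_1$. They lie in $\operatorname{range}A_1$. By Lemma B.1, some $\lambda$-optimal $U$ contains both these vectors and $\operatorname{range}\Pi$. Consequently,
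$$g_i(U)\ge\|\Pi\hat y_i\|^2+\|P\hat y_i\|^2 . \tag{4}$$
By a union bound, it suffices to make the failure probability for each task smaller than $1/k$.

**The first bound.** Let $\kappa=k^{2/q}\ge1$, $\theta=1/(2\kappa)$ and $\gamma=9/10$. Since $r\ge(1-\theta)q\ge q/2$, Lemma B.2 bounds each failure probability by $(e/(4\kappa))^{r/2}$. This is less than $1/k$, because
$$k^{2/r}\le\kappa^{1+1/(2\kappa-1)}\le\kappa\cdot\kappa^{1/\kappa}\le e^{1/e}\kappa<\frac{4\kappa}{e}.$$
For some outcome, (4) then gives $g_i(U)\ge\gamma\theta v_i/9=v_i/(20\kappa)$ for all $i$.

**The second bound.** Let $t=\sqrt{\ln k/q}\le1/6$ and $\theta=1-4t$. Here $k\ge3$, so $t^2q>1$. It follows that $1/t<tq$ and $1<tq/6$. Therefore
$$(r-1)-(\operatorname{tr}A_1+1/t)=4tq-1-1/t>\tfrac{17}6\,tq .$$
Both square roots defining $D$ are at most $\sqrt q$, so $D>\frac{17}{12}t\sqrt q>\sqrt{2\ln k}$.

By Lemma B.3 and (4), some outcome has $g(U)\ge\gamma(1-t)(1-4t)v$. Since $(1-t)(1-4t)>1-5t$, taking $\gamma$ close to one proves the claim. ∎

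### B.4 Proof of Theorem 3.6

We keep a parameter $c\in(0,1]$ for later use.

**Step 1: the instance.** Let $m=2q+1$, and write points of $\mathbb R^m$ as $(w,u)\in\mathbb R^q\times\mathbb R^{q+1}$. Tile $\mathbb R^m$ by closed cubes of side $\eta=1/(2\sqrt m)$. Keep the cubes that meet $\{\|w\|=\|u\|=1\}$. Each has diameter $1/2$, so its points satisfy
$$\tfrac12\le\|w\|,\|u\|\le\tfrac32 .$$
These cubes lie in the ball of radius $2$. Comparing volumes, their number is at most
$$(2\pi e/m)^{m/2}(2/\eta)^m\le17^m .$$

Divide each $q$-dimensional face of each kept cube into $N^q$ equal cubes, and take their centers. A cube has at most $3^m$ faces, so there are at most $51^mN^q\le k$ centers. Repeating some if necessary, list them as $(w_i,u_i)$, $i\in[k]$. Define
$$\hat y_i=(cw_i,\ u_i,\ \delta e_i)\in\mathbb R^{m+k},\qquad\delta=\min\{c,\ 1/(20N)\}.$$
These vectors are linearly independent, and they are realized by $X=I$ and $y_i=\hat y_i$. The subspace $\mathbb R^q\times0\times0$ has all gains at least $c^2/4$, so some PO does too.

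**Step 2: a dichotomy.** We claim that every $q$-dimensional $U$ satisfies
$$\max_ig_i(U)\le16c^2\qquad\text{or}\qquad\min_ig_i(U)\le\frac1{16N^2}. \tag{5}$$
Let $\mathcal L=\{(w,u):(cw,u,0)\perp U\}$. It has codimension at most $q$ in $\mathbb R^m$. In particular, it contains a nonzero vector with $w=0$.

*Case 1: $\|w\|<\|u\|$ throughout $\mathcal L\setminus\{0\}$.* The map $(w,u)\mapsto u$ is injective on $\mathcal L$, and hence onto $\mathbb R^{q+1}$. For each $i$, choose $(w_i',u_i)\in\mathcal L$. Then
$$\|P_U\hat y_i\|\le c\|w_i-w_i'\|+\delta\le3c+\delta\le4c .$$

*Case 2: some nonzero vector of $\mathcal L$ has $\|w\|\ge\|u\|$.* Since $\dim\mathcal L\ge2$, the set $\mathcal L\setminus\{0\}$ is connected. It therefore contains a point with $\|w\|=\|u\|=1$, which lies in a kept cube.

Take a vertex of the intersection of that cube with $\mathcal L$. At least $m-q$ coordinate constraints are tight there, so the vertex lies on a $q$-dimensional face. Some center $(w_i,u_i)$ is within $\eta\sqrt q/(2N)\le1/(4\sqrt2N)$ of it. Hence
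$$\|P_U\hat y_i\|\le\frac1{4\sqrt2N}+\delta\le\frac1{4N}.$$
This proves (5).

**Step 3: weighted sums select the second alternative.** A uniformly random hyperplane of $0\times\mathbb R^{q+1}\times0$ gives task $i$ an expected gain of $\frac q{q+1}\|u_i\|^2\ge\frac18$. So the optimal weighted gain is at least $1/8$ for every $\lambda$.

Set $c=1/12$. Then $16c^2=1/9<1/8$, so every $\lambda$-optimal subspace satisfies the second alternative of (5). Also $c^2/4=1/576$ and $\|\hat y_i\|^2\le3$. This proves the first assertion and gives $\rho(k,q)\ge N^2/36$.

If $k^{1/q}\ge51^3$, take $N=\lfloor k^{1/q}/51^3\rfloor\ge k^{1/q}/(2\cdot51^3)$ to obtain $\rho(k,q)\ge c_0k^{2/q}$. Otherwise this inequality follows from $\rho(k,q)\ge1$. The upper bound is Theorem 3.5. ∎

## C Omitted details from Section 4.2

*Proof of Proposition 4.1.* Terms of zero weight are omitted from $\Phi_{p,\lambda}$, and its values at zero gains are defined by continuity.

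Suppose $p>-q/2$, and put $p'=\min\{p,-q/4\}$. Use the instance of Appendix B.4. The random hyperplane of Step 3 gives task $i$ the gain $\|u_i\|^2\beta_i\ge\beta_i/4$, where $\beta_i\sim\mathrm{Beta}(q/2,1/2)$. Since $-q/2<p'<0$, the number
$$a:=\big(\mathbb E(\beta_1/4)^{p'}\big)^{1/p'}$$
is positive. It depends only on $p$ and $q$.

For every $\lambda$, averaging shows that some hyperplane has $\sum_i\lambda_ig_i^{p'}\le a^{p'}$. For this hyperplane, $\Phi_{p,\lambda}\ge\Phi_{p',\lambda}\ge a$.

Choose $c$ with $16c^2<a$. A power mean never exceeds the largest gain, so every maximizer satisfies the second alternative of (5). Thus $\rho_p(k,q)\ge4c^2N^2$, and the same choice of $N$ as before proves the lower bound.

Now suppose $p<0$, and let $v$ be a PO. Take $\lambda_i\propto v_i^{|p|}$. A maximizer $u$ has $\Phi_{p,\lambda}(u)\ge\Phi_{p,\lambda}(v)$, which implies
$$\sum_{i:\,v_i>0}(v_i/u_i)^{|p|}\le k .$$
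Hence $u\ge k^{-1/|p|}v$. ∎
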